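# THE EXACT LOGARITHMIC EXPONENT OF THE PROJECTION ALGORITHM FOR STRONGLY MONOTONE LIPSCHITZ-TYPE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projection algorithm of Muu and Quy for strongly monotone, Lipschitz-type equilibrium problems in $\mathbb R^n$, with bounded search directions and step sizes $\alpha_k=\alpha_0(k+1)^{-\theta}$, $0<\theta\le1$ ($\alpha_0$ large enough if $\theta=1$). For every $n\ge2$, we determine the critical power of $\log k$ by which the classical error bound $O(\sqrt{\alpha_k})$ can be improved on a fixed problem. Put $q_n=2+\lfloor (n-1)^2/4\rfloor$. If $q>q_n$, every run has error at most $\sqrt{\alpha_k}(\log k)^{-1/q}$ outside a set of iterations of logarithmic density zero. If $0<q<q_n$, we construct a problem and a run whose error exceeds this quantity for all large $k$.

**Keywords.** Equilibrium problem; Error bound; Lipschitz-type condition; Lower bound; Multivalued variational inequality.

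## 1. INTRODUCTION

Let $C\subset\mathbb R^n$ be nonempty, closed and convex. Let $f:C\times C\to\mathbb R$ vanish on the diagonal and be convex and subdifferentiable in its second argument. The associated equilibrium problem is
$$\text{find }x^*\in C:\quad f(x^*,x)\ge0\quad\forall x\in C.\tag{EP}$$

For strongly monotone $f$, Muu and Quy [1] studied the iteration $x^{k+1}=P_C(x^k-\alpha_kg^k)$, where $g^k$ is an arbitrary diagonal subgradient and the steps need not be square summable. They proved convergence when the subgradients are bounded. They also obtained an error bound under Mastroeni's Lipschitz-type condition [2] together with Lipschitz continuity of the diagonal subdifferential. The latter hypothesis fails for the supply mapping of their Walras model, and [1, Remark 2.1] suggests that it can be omitted. We ask what the true rate is without it.

The classical estimate is $\|x^k-x^*\|=O(\sqrt{\alpha_k})$; see, e.g., [3]. It is attained by the standard example in which each step uses a new coordinate [4, Section 3.2]. That example says nothing about long runs in a fixed dimension.

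Recent work on fixed dimension concerns objective values. Answering a question of Koren and Segal [5], Beretta, Cesari, Colomboni and Paudice [6] showed that, for constant steps, the logarithmic loss of the last iterate [7] disappears. Decreasing steps are treated in [8]. Through strong convexity, an objective error $O(\alpha_k)$ gives only the classical bound on the distance. For the related herding and Frank–Wolfe iterations, faster rates are known under interiority or sharpness assumptions [9, 10].

In this paper, we show that the possible improvement is governed by
$$q_n=2+\Big\lfloor\frac{(n-1)^2}{4}\Big\rfloor,\qquad q_2,q_3,q_4,\ldots=2,3,4,6,8,11,14,\ldots$$
We assume strong monotonicity, the Lipschitz-type condition, bounded directions and power step sizes, as specified in (A1)–(A3) below. For $q>q_n$, every run satisfies
$$\sum_{k\ge1}\frac1k\left(\frac{\|x^k-x^*\|}{\sqrt{\alpha_k}}\right)^{q}<\infty.\tag{1.1}$$
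For $n\ge2$ and $0<q<q_n$, there are a problem, a starting point and a choice of subgradients such that
$$\|x^k-x^*\|\ge\sqrt{\alpha_k}\,(\log k)^{-1/q}\quad\text{for all large }k,\tag{1.2}$$
so that the series diverges. The examples are strongly convex minimization problems, so $q_n$ is also the critical exponent of the ordinary subgradient method. We do not decide the endpoint $q=q_n$.

Section 2 states the algorithm, proves (1.1), and applies it to multivalued variational inequalities. Section 3 proves (1.2) for supply mappings of Walras type, and shows that the exceptional iterations in the upper bound cannot be removed.

## 2. THE ALGORITHM AND ITS RATE ANALYSIS

**Definition 2.1.** The bifunction $f$ is

(i) *strongly monotone* with modulus $\mu>0$ if $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$ for all $x,y\in C$;

(ii) *Lipschitz-type* with constants $L_1,L_2>0$ if
$$f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2\quad\forall x,y,z\in C.$$

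The diagonal subdifferential is $\partial_2f(x,x)=\{g:\langle g,y-x\rangle\le f(x,y)\ \forall y\in C\}$.

We write $X\lesssim Y$ for $X\le\Gamma Y$, and $X=O(Y)$ for $|X|\le\Gamma Y$. The positive constants $\Gamma$ and $c$ may change from line to line. In the next two lemmas they depend only on the dimension. Afterwards they may also depend on the problem and the run.

The first lemma uses Minty's device of adding a point to its normal [11], which also underlies Dudley's approximation of convex bodies [12].

**Lemma 2.1.** *Let $M$ be a real square matrix of rank at most $D$, and let $0<\eta\le1$. Suppose that $|M_{ij}|\le1$ and $|M_{jj}|\le\eta$ for all $i,j$, and that $M_{ij}\le\eta$ for $i>j$. Then the indices can be partitioned into $O(\eta^{-\chi/2}\log^2(2/\eta))$ classes, with $M_{ij}=O(\eta)$ whenever $i,j$ are in the same class. Here*
$$\chi=(D-2)_++2\cdot\mathbf 1_{D\ge2}.$$
*If $M_{ij}\le\eta$ for all $i,j$, one may take $\chi=(D-2)_+$.*

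*Proof.* Choose a basis of maximal volume among the rows. By Cramer's rule, $M_{ij}=\langle G_i,W_j\rangle$ with $G_i,W_j\in[-1,1]^D$. The indices with $\|G_j\|\le\eta$ form one class, and the remaining ones with $\|W_j\|\le\eta$ form another.

Divide the rest into $O(\log^2(2/\eta))$ groups in which $\|G_j\|\in[A,2A]$ and $\|W_j\|\in[A',2A']$. A group with $AA'\lesssim\eta$ is already a class, and this always happens when $D=1$. In any other group, normalize the vectors and replace $\eta$ by $\eta/(AA')\gtrsim\eta$. It thus suffices to find $O(\eta^{-\chi/2})$ classes when $D\ge2$, all vectors are unit vectors, and $\eta$ is small.

Put $p_j=G_j+W_j$, and write $\Delta G=G_i-G_j$, and similarly $\Delta W$ and $\Delta p$. Then
$$\langle\Delta p,W_j\rangle=M_{ij}-M_{jj}-\tfrac12\|\Delta W\|^2,\qquad
\langle\Delta G,\Delta W\rangle=M_{ii}+M_{jj}-M_{ij}-M_{ji}.\tag{2.1}$$
The sets
$$Z_j=\{p:\|p-p_j\|\le\sqrt\eta,\ |\langle p-p_j,W_j\rangle|\le\eta\}$$
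have volume $\asymp\eta^{(D+1)/2}$. They lie in a shell of volume $O(\sqrt\eta)$ around the sphere of radius $\sqrt2$. Hence a maximal disjoint subfamily has $O(\eta^{-D/2})$ members.

If $i>j$ and $Z_i$ meets $Z_j$, then $\|\Delta p\|\le2\sqrt\eta$ and $\langle\Delta p,W_j\rangle\ge-2\eta-\sqrt\eta\|\Delta W\|$. By (2.1), $\|\Delta W\|,\|\Delta G\|=O(\sqrt\eta)$ and $M_{ij},M_{ji}=O(\eta)$. Assign each $i$ to a member $Z_j$ of the subfamily that meets $Z_i$. If $i$ and $i'$ are both assigned to $Z_j$, then
$$M_{ii'}=M_{ij}+M_{ji'}-M_{jj}+\langle G_i-G_j,W_{i'}-W_j\rangle=O(\eta).$$
This proves the first assertion.

For the second, form $O(1)$ groups in which every pair $(G_j,W_j)$ is within a small constant $c_0$ of one member $(G_0,W_0)$. The vectors $G_0,W_0$ are nearly orthonormal. Let $V$ be their span. We have
$$\langle\Delta G,W_j\rangle\le2\eta,\qquad\langle\Delta G,W_i\rangle\ge-2\eta,\qquad\langle\Delta G,G_i+G_j\rangle=0,$$
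and the same relations hold with $G$ and $W$ exchanged. Therefore
$$\|P_V\Delta p\|\lesssim\eta+c_0(\|\Delta G\|+\|\Delta W\|).$$
By (2.1), we also have $\|\Delta G\|^2+\|\Delta W\|^2\le\|\Delta p\|^2+8\eta$.

Divide the group into $O(\eta^{-(D-2)/2})$ classes with $\|P_{V^\perp}\Delta p\|\le\sqrt\eta$. For small $c_0$, we get $\|\Delta G\|,\|\Delta W\|=O(\sqrt\eta)$ in each class, so $M_{ij}+M_{ji}=O(\eta)$. Both terms are at most $\eta$, so both are $O(\eta)$. $\square$

The second lemma separates the directions in which nested convex bodies stay comparable from those in which they grow.

**Lemma 2.2.** *Let $J\subset\mathbb N$ be finite, let $\{B_j\}_{j\in J}$ be an increasing family of origin-symmetric convex bodies in $\mathbb R^n$, and let $0<\tau\le1/2$. One can partition $J$ into intervals $n$ times in succession, obtaining an ordered tree with root $J$ at depth $0$, and give each node $A$ of depth $d$ an orthogonal projection $\Pi_A$ of rank $d$, so that the following hold with some $T=O(\log(1/\tau))$:*

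(i) *the ranges of the projections increase along each branch, and $\Pi_AB_i\subset\Gamma B_j$ for all $i,j\in A$;*

(ii) *if the child of $A$ containing $i$ comes at least $T$ places after the child containing $j$, then $(I-\Pi_A)B_j\subset\tau B_i$.*

*Proof.* Put $\Pi_J=0$. Suppose that a node $A$ of depth $d<n$ satisfies (i). Let $H=\ker\Pi_A$ and $D_j=B_j\cap H$. Then $(I-\Pi_A)B_j\subset\Gamma D_j$ for $j\in A$.

For $r\le\dim H$, let $a_r(j)$ be the largest radius of an $r$-dimensional centered ball in $D_j$. It is nondecreasing in $j$. By John's theorem there are centered ellipsoids with $\mathcal E_j\subset D_j\subset\sqrt n\,\mathcal E_j$. The $r$th longest semiaxis of $\mathcal E_j$ lies in $[a_r(j)/\sqrt n,a_r(j)]$. Cut $A$, from left to right, into maximal intervals on which at least one $a_r$ grows by a factor of at most $2$. These are the children of $A$.

Consider a child with first element $j$, last element $i$, and $a_r(i)\le2a_r(j)$. Choose a unit vector $\xi$ in the span of the $r$ longest axes of $\mathcal E_j$ and orthogonal to the $r-1$ longest axes of $\mathcal E_i$. Then $a_r(j)\xi/\sqrt n\in D_j$, while $|\langle\xi,\cdot\rangle|\le2\sqrt n\,a_r(j)$ on $D_i$. Thus $\xi\xi^TD_i\subset2nD_j$, and $\Pi_A+\xi\xi^T$ satisfies (i) on this child.

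For (ii), put $T=nt+1$ with $t\in\mathbb N$. Using first elements of children, choose $j\le j_0<\dots<j_n\le i$ such that $a_r(j_{s+1})\ge2^ta_r(j_s)$ for all $r,s$. Let $U_s$ map the coordinate vectors of $\mathbb R^{\dim H}$ to the semiaxes of $\mathcal E_{j_s}$, in order of decreasing length.

The matrices $U_{s+1}^{-1}U_s$ have norm at most $\sqrt n$. Their entries on and above the diagonal have absolute value at most $\sqrt n\,2^{-t}$. A product of $n$ strictly lower triangular matrices of this size is zero, so $\|U_n^{-1}U_0\|\lesssim2^{-t}$. Hence $D_j\subset\Gamma2^{-t}D_i$, and some $t=O(\log(1/\tau))$ suffices. $\square$

We consider the algorithm of [1] without its stopping test.

**Algorithm 2.1.** Choose $x^0\in C$. For $k=0,1,\dots$:

*Step 1.* Take any $g^k\in\partial_2f(x^k,x^k)$.

*Step 2.* Set $x^{k+1}=P_C(x^k-\alpha_kg^k)$.

We make the following assumptions.

- **(A1)** $f$ is strongly monotone with modulus $\mu$ and Lipschitz-type, and $x^*$ solves (EP).
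- **(A2)** $\alpha_k=\alpha_0(k+1)^{-\theta}$ with $\alpha_0>0$ and $0<\theta\le1$. If $\theta=1$, then $2\mu\alpha_0>1$.
- **(A3)** The sequence $\{g^k\}$ is bounded.

In the proofs we take $x^*=0$ and put $\varphi=f(0,\cdot)\ge0$. For $x,y\in C$ and $g\in\partial_2f(x,x)$, assumption (A1) gives
$$\langle g,x\rangle\ge-f(x,0)\ge\varphi(x)+\mu\|x\|^2,\tag{2.2}$$
$$\langle g,y-x\rangle\le f(x,y)\le\varphi(y)-\varphi(x)+L_1\|x\|^2+L_2\|y\|^2.\tag{2.3}$$
Define
$$\varepsilon_k=\frac{\|x^k\|^2}{\alpha_k},\quad\phi_k=\frac{\varphi(x^k)}{\alpha_k},\quad k'=k-\lfloor k^\theta/2\rfloor,\quad I_k=\{k',\dots,k-1\}.$$
For large $k$, we have $\alpha_u\asymp\alpha_k$ on $I_k$ and $\sum_{u\in I_k}\alpha_u\asymp1$.

In the next proposition, the first bound is classical and the second adapts the last-visit argument of [6].

**Proposition 2.1.** *Under (A1)–(A3), the sequences $\{\varepsilon_k\}$ and $\{\phi_k\}$ are bounded.*

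*Proof.* By (2.2),
$$\|x^{k+1}\|^2\le(1-2\mu\alpha_k)\|x^k\|^2-2\alpha_k\varphi(x^k)+O(\alpha_k^2).\tag{2.4}$$
Since $\alpha_k/\alpha_{k+1}\le1+\theta/(k+1)$, assumption (A2) gives $\varepsilon_{k+1}\le(1-c\alpha_k)\varepsilon_k+O(\alpha_k)$ for large $k$. So $\{\varepsilon_k\}$ is bounded.

Fix a large $k$. Summing (2.4) over $I_k$ shows that $\varphi(x^u)\le D$ for some $u\in I_k$, where $D=\Gamma\alpha_k$. After increasing $\Gamma$, inequality (2.3) gives, for all $u,v\in I_k$,
$$\varphi(x^{u+1})\le\varphi(x^u)+D,\qquad
\|x^{u+1}-x^v\|^2\le\|x^u-x^v\|^2-2\alpha_u\big(\varphi(x^u)-\varphi(x^v)-D\big).$$

Suppose that $\varphi(x^k)>2ND$. For $1\le i\le N$, let $u_i$ be the last index in $I_k$ with $\varphi(x^{u_i})\le2iD$. Then $\varphi(x^u)>(2i-1)D$ on $[u_i,k]$. So the $u_i$ increase strictly, and for $i<j$ the distance $\|x^u-x^{u_i}\|$ decreases strictly on $[u_j,k]$. For $i<j<l$, the nonzero vectors $y_i=x^{u_i}-x^k$ therefore satisfy
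$$\|y_i\|<\|y_l-y_i\|<\|y_j-y_i\|,\qquad\|y_j\|<\|y_l-y_j\|.$$
If their pairwise cosines were at least $0.9$, we would get $\|y_j\|>1.8\|y_i\|$ and $\|y_l\|>1.8\|y_j\|$. Then $\|y_l-y_i\|>\|y_j\|\ge\|y_j-y_i\|$, a contradiction. Covering the sphere by small caps now bounds $N$ in terms of $n$. $\square$

To absorb the projection, put $z^0=x^0$ and
$$z^{u+1}=x^u-\alpha_ug^u,\qquad h^u=g^u+(z^u-x^u)/\alpha_u.$$
The vector $z^u-x^u$ is normal to $C$ at $x^u$ and has norm $O(\alpha_u)$. Hence $h^u\in\partial_2f(x^u,x^u)$, the $h^u$ are bounded, and $z^{u+1}=z^u-\alpha_uh^u$. For every orthogonal projection $Q$,
$$\|Qz^{u+1}\|^2=\|Qz^u\|^2-2\alpha_u\langle h^u,Qx^u\rangle+O(\alpha_u^2\|Qh^u\|).\tag{2.5}$$

Let $w^u=x^u/\alpha_u$. Let $B_k$ be the convex hull of the unit ball and the points $\pm w^u$, $u\le k$, and put $|h|_k=\max_{w\in B_k}\langle h,w\rangle$. By Proposition 2.1, $B_k$ has radius $O(\alpha_k^{-1/2})$.

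**Proposition 2.2.** *Under (A1)–(A3), for large $k$, $u\in I_k$ and $v\le k$,*
$$\langle h^u,w^v\rangle-\phi_v\lesssim\sqrt{\alpha_u/\alpha_v}\,\big(1+\langle h^u,w^u\rangle\big).\tag{2.6}$$
*Moreover, $\sum_{u\in I_k}\alpha_u|h^u|_k\lesssim1$.*

*Proof.* Apply (2.3) with $x=x^u$ and $y=tx^v$, where $t=\frac12\sqrt{\alpha_u/\alpha_v}\le1$. By convexity of $\varphi$,
$$t\langle h^u,x^v\rangle\le t\varphi(x^v)+\langle h^u,x^u\rangle+O(\alpha_u).$$
Division by $t\alpha_v$ gives (2.6).

All sums below run over $u\in I_k$. Since $\langle h^u,w^u\rangle\ge0$, summing (2.5) with $Q=I$ gives $\sum\alpha_u\langle h^u,w^u\rangle\lesssim1$. By (2.6), $\sum\alpha_u\langle h^u,w^v\rangle_+\lesssim1$. Also,
$$\textstyle\sum\alpha_u\langle h^u,w^v\rangle=\langle z^{k'}-z^k,w^v\rangle=O(1).$$
Hence $\sum\alpha_u|\langle h^u,w\rangle|\lesssim1$ for $w=\pm w^v$, and then by convexity for all $w\in B_k$.

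Finally, choose $w_1,\dots,w_n\in B_k$ with maximal determinant. Cramer's rule gives $|h|_k\le\sum_{r=1}^n|\langle h,w_r\rangle|$, which completes the proof. $\square$

**Theorem 2.1.** *Assume (A1)–(A3). For $0<\delta\le1/3$, the number of dyadic blocks $[2^j,2^{j+1})$ containing an index $k$ with $\|x^k-x^*\|^2\ge\delta\alpha_k$ is at most*
$$\Gamma\,\delta^{-q_n/2}\log^{\Gamma}(1/\delta),$$
*where $\Gamma$ is independent of $\delta$. Consequently, for every $q>q_n$, the series (1.1) converges, and $\|x^k-x^*\|\le\sqrt{\alpha_k}(\log k)^{-1/q}$ outside a set of indices of logarithmic density zero.*

*Proof.* We may take $\delta$ small. We write $\mathcal L$ for any quantity bounded by a fixed power of $\log(1/\delta)$.

*Step 1: Reduction.* The numbers $(\alpha_{k'}/\alpha_k)\prod_{u\in I_k}(1-2\mu\alpha_u)$ tend to $e^{-\mu\alpha_0}$ if $\theta<1$, and to $2^{1-2\mu\alpha_0}$ if $\theta=1$. So they are eventually at most some $\kappa<1$. Call $k$ a *$\delta$-rise* if
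$$\varepsilon_k-\kappa\varepsilon_{k'}\ge\delta.$$
If $\varepsilon_k\ge\delta$, then one of the first $O(\log(1/\delta))$ indices $k,k',k'',\dots$ is a $(1-\kappa)\delta/2$-rise, because $\{\varepsilon_k\}$ is bounded. Since $k'\ge k/2$, it is enough to count blocks containing a rise.

Choose one rise from each such block, discard the first $O(\log(1/\delta))$ blocks, and sort the block numbers into $O(\log(1/\delta))$ residue classes. It then suffices to prove $|J|\le\mathcal L\delta^{-q_n/2}$ for every finite set $J$ of $\delta$-rises such that
$$\alpha_k\le\delta^4\quad(k\in J),\qquad\alpha_k\le\delta^4\alpha_j\quad(j,k\in J,\ j<k).$$
The windows $I_k$, $k\in J$, are then disjoint.

*Step 2: Matrices on a tree.* Apply Lemma 2.2 to $\{B_k\}_{k\in J}$ with $\tau=\delta^2$. If $j<k$ lie in a node $A$, part (i) gives
$$\|\Pi_Ax^u\|\lesssim\alpha_k\alpha_j^{-1/2}\le\delta^2\sqrt{\alpha_k}\qquad(k'\le u\le k).\tag{2.7}$$
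Since $\varepsilon_k\ge\delta$, the nodes of depth $n$ are singletons.

Call a child *late* if it is not among the first $T$ children of its parent. Put $I(A)=\bigcup_{k\in A}I_k$, and put $m_u=\Gamma_0(1+|h^u|_k)$ for $u\in I_k$, $k\in J$. If $A$ has depth $d$ and $u,v\in I(A)$, define
$$R_d(u,v)=\frac{\langle h^u,\Pi_Aw^v\rangle-\phi_v}{m_u},\qquad R_{-1}=0.$$
For a large constant $\Gamma_0$, the following properties hold.

**(a)** $|R_d|\le1$, and $R_d-R_e$ has rank at most $d-e$ on $I(A)$ for $-1\le e<d$.

**(b)** $R_d(u,v)\lesssim\delta^2$ if the child of $A$ corresponding to $u$ comes at least $T$ places after the one corresponding to $v$.

**(c)** There are weights $\pi_u\ge0$, independent of $d$, with $\sum_{u\in I_k}\pi_u\lesssim1$, such that $\sum_{u\in I_k}\pi_uR_d(u,u)\ge\delta/2$ whenever $k$ lies in a late child of $A$.

Property (a) follows from Lemma 2.2(i) and Proposition 2.1. Property (b) follows from (2.6) and Lemma 2.2(ii).

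To prove (c), put $Q=I-\Pi_A$ and $j=\min A$. As $B_j$ contains the unit ball, Lemma 2.2(ii) gives $\|Qh^u\|\le\delta^2|h^u|_k$. By (2.7), $\|Qz^u\|^2=\|x^u\|^2+O(\delta^2\alpha_k)$ for $k'\le u\le k$. By (2.2),
$$-\langle h^u,Qx^u\rangle\le\alpha_um_uR_d(u,u)-\mu\|x^u\|^2.$$
Substituting in (2.5), we obtain
$$\|Qz^{u+1}\|^2\le(1-2\mu\alpha_u)\|Qz^u\|^2+2\alpha_u^2m_u\big(R_d(u,u)+O(\delta^2)\big).$$
Take $\pi_u=2\alpha_k^{-1}\alpha_u^2m_u\prod_{u<s<k}(1-2\mu\alpha_s)$. These weights have bounded sum by Proposition 2.2. Iterating the last inequality gives
$$\textstyle\sum_{u\in I_k}\pi_uR_d(u,u)\ge\varepsilon_k-\kappa\varepsilon_{k'}-O(\delta^2)\ge\delta/2.$$

*Step 3: Labels.* Working down from the root, we give each node $A'$ of depth $d+1$ a label $b_d$. Let $b_0,\dots,b_{d-1}$ be the labels of its ancestors. If $A'$ is not late, put $b_d=1$. If it is late, call $b>0$ *admissible* when there are $u,v\in I(A')$ and $\Lambda\ge1$ with
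$$R_d(u,v)\ge\Lambda b,\qquad|R_e(u,v)|\le\Lambda\max(b,b_e)\quad(0\le e<d).\tag{2.8}$$
Admissible numbers are at most $1$. Every positive number below an admissible one is admissible, as one sees by keeping $\Lambda b$ fixed. Let $b_d$ be the largest admissible integer power of $2$.

We check by induction on $d$ that $b_d$ exists and that
$$\delta\lesssim b_d\le1,\qquad\textstyle\sum_{u\in I_k}\pi_u|R_d(u,u)|\lesssim b_d\quad(k\in A').\tag{2.9}$$
This is clear unless $A'$ is late. In that case put $\Lambda_u=1+\sum_{e<d}|R_e(u,u)|/b_e$, so that $\sum\pi_u\Lambda_u\lesssim1$ by induction. The number $R_d(u,u)/\Lambda_u$ is admissible whenever it is positive, and by (c) this happens for some $u$. Hence $b_d$ exists and $R_d(u,u)\le2b_d\Lambda_u$. Using (c) again,
$$\textstyle\delta/2\le\sum\pi_u|R_d(u,u)|\le2\sum\pi_uR_d(u,u)_+\lesssim b_d.$$
This proves (2.9).

For $u,v\in I(A')$, $\Lambda\ge1$ and $\rho\ge b_d$, we also have
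$$|R_e(u,v)|\le\Lambda\max(\rho,b_e)\ \ (0\le e<d)\quad\Longrightarrow\quad R_d(u,v)\le2\Lambda\rho.\tag{2.10}$$
For a late child, failure of (2.10) would make $2b_d$ admissible. For any other child, (2.10) follows from (a).

*Step 4: Counting children.* Fix a possible label sequence $b_0,\dots,b_{n-1}$. For $0<t<1$, list the indices $e$ with $b_e\le t$ as $e_1<e_2<\cdots$. Put $e_0=-1$ and $D_r=e_r-e_{r-1}$. If $d=e_s$, define
$$\chi_d(t)=\sum_{r\le s}(D_r-2)_++2\cdot\mathbf 1_{D_s\ge2}.$$
Let $A$ be a node of depth $d$ whose branch has labels $b_0,\dots,b_{d-1}$. We claim that the number of its children with label $b_d$ is at most
$$\mathcal L\exp\Big(\frac12\int_{b_d}^1\chi_d(t)\,\frac{dt}t\Big).\tag{2.11}$$

Only late children need to be counted. For each of them, choose $(u_i,v_i,\Lambda_i)$ satisfying (2.8) with $b=b_d$. Increase $\Lambda_i$ until $R_d(u_i,v_i)=\Lambda_ib_d$. Then $1\le\Lambda_i\lesssim1/\delta$. Divide these children into $\mathcal L$ families, in each of which the positions agree modulo $T$ and $\Lambda/2\le\Lambda_i\le\Lambda$ for a common $\Lambda$.

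In one family, put $M^e_{ij}=R_e(u_i,v_j)/\Lambda$. By (a), (b) and (2.9), for $0\le e\le d$,
$$|M^e_{ij}|\le1,\quad|M^e_{jj}|\le\max(b_d,b_e),\quad M^d_{jj}\ge b_d/2,\quad M^d_{ij}\le b_d/4\ \ (i>j).\tag{2.12}$$
Call a subfamily *$\rho$-fine* if $|M^e_{ij}|\lesssim\max(\rho,b_e)$ on it for all $0\le e\le d$. The whole family is $1$-fine.

Let $\rho'<\rho$ be consecutive elements of $\{1,b_0,\dots,b_d\}\cap[b_d,1]$. We divide a $\rho$-fine class into $\rho'$-fine classes. Let $e_1<\dots<e_s=d$ be the indices $e\le d$ with $b_e\le\rho'$. Every other $e\le d$ has $b_e\ge\rho$, so its required bound already holds.

Treat $e_1,\dots,e_s$ in order. When $e_r$ is reached, the required bounds hold in each current class for all $e<e_r$. Therefore $M^{e_r}_{ij}\lesssim\rho'$ in the following cases:

- for all $i,j$ if $r<s$, by (2.10) at level $e_r$ with a constant multiple of $\Lambda$;
- for $i>j$ if $r=s$, by (2.12).

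Since $M^{e_{r-1}}$ has entries $O(\rho')$, the matrix $M^{e_r}-M^{e_{r-1}}$ satisfies the same upper bounds. It has rank at most $D_r$, entries $O(\rho)$, and diagonal entries $O(\rho')$. Divide it by a constant multiple of $\rho$ and apply Lemma 2.1 with $\eta=\rho'/\rho$, using the second assertion when $r<s$. On the resulting classes, $M^{e_r}_{ij}=O(\rho')$.

These $s$ operations produce at most $\mathcal L(\rho/\rho')^{\chi_d(\rho')/2}$ classes, all $\rho'$-fine. The function $\chi_d$ is constant on $[\rho',\rho)$. After at most $n$ such passages, the family is divided into $b_d$-fine classes whose number is bounded by (2.11). The implied constants have increased only a bounded number of times.

On a $b_d$-fine class, write $M^d_{ij}/b_d=\langle G_i,W_j\rangle$ with bounded vectors in $\mathbb R^n$, as in Lemma 2.1. By (2.12), $\langle G_j-G_i,W_j\rangle\ge1/4$ for $i>j$. The $G_i$ are thus uniformly separated, and the class has $O(1)$ members. This proves the claim.

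*Step 5: The exponent.* Fix $t$, and now let $s$ be the length of the whole list $e_1,e_2,\dots$. Put $X=\sum_r(D_r-2)_+$, and let $Y\le s$ be the number of $r$ with $D_r\ge2$. Then
$$s+X+Y=\sum_rD_r\le n,\qquad\sum_{d:\,b_d\le t}\chi_d(t)\le sX+2Y.$$
If $Y=0$, the last bound is zero. If $Y\ge1$, then $2(Y-1)\le s(Y-1)$, and hence
$$sX+2Y\le2+s(X+Y-1)\le2+s(n-1-s)\le q_n.$$
Multiply (2.11) over $d$ and use $b_d\gtrsim\delta$. At most $\mathcal L\delta^{-q_n/2}$ leaves have the given label sequence. There are only $\mathcal L$ label sequences, so $|J|\le\mathcal L\delta^{-q_n/2}$, as required.

Each dyadic block has $\sum1/k\le1$. Summing the block estimate over dyadic values of $\delta$ therefore gives (1.1). In particular, $\sum1/(k\log k)$ converges over the indices with $\varepsilon_k^{q/2}>1/\log k$. By Kronecker's lemma, the sum of $1/k$ over such indices up to $N$ is $o(\log N)$. This is the density assertion. $\square$

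**Remark 2.1.** The restriction $L_2<\mu$ of [1, Theorem 2.1(ii)] is not needed here.

We next apply the theorem to the multivalued variational inequality
$$\text{find }x^*\in C,\ g^*\in F(x^*):\quad\langle g^*,y-x^*\rangle\ge0\quad\forall y\in C.\tag{MVI}$$
Let $F=F_0+\partial\psi$, where $F_0$ is Lipschitz and $\mu$-strongly monotone and $\psi:\mathbb R^n\to\mathbb R$ is convex. The bifunction $f(x,y)=\langle F_0(x),y-x\rangle+\psi(y)-\psi(x)$ is $\mu$-strongly monotone and satisfies $F(x)\subset\partial_2f(x,x)$. It is Lipschitz-type because
$$f(x,y)+f(y,z)-f(x,z)=\langle F_0(y)-F_0(x),z-y\rangle.$$
Under (A2), Theorem 2.1 thus applies to any bounded choice $g^k\in F(x^k)$. Boundedness is automatic if $C$ is bounded. The case $F_0=\mu I$ is the projected subgradient method for a strongly convex function.

## 3. LOWER BOUNDS ON A WALRAS-TYPE SUPPLY MODEL

The subproblems in [1, Section 3] involve a supply mapping plus a multiple of the identity. We use operators of the same form on $C=\mathbb R^n$, with a general compact convex production set $K\ni0$ in place of a polyhedron. Put
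$$S(x)=\operatorname*{argmax}_{s\in K}\langle s,x\rangle,\quad\psi(x)=\max_{s\in K}\langle s,x\rangle,\quad f(x,y)=\mu\langle x,y-x\rangle+\psi(y)-\psi(x).\tag{3.1}$$
Then (A1) holds with $L_1=L_2=\mu/2$ and $x^*=0$. Algorithm 2.1 becomes
$$x^{k+1}=(1-\mu\alpha_k)x^k-\alpha_ks^k,\qquad s^k\in S(x^k).$$
Every run is bounded, so (A3) holds.

Throughout this section we assume (A2) and $\mu\alpha_k\ne1$ for all $k$. The latter can be arranged by increasing $\mu$ slightly, which preserves (A2) and strong monotonicity with the original modulus. We may then prescribe $x^{k_0}$ at any index $k_0$. Indeed, Kakutani's theorem gives a fixed point of $x\mapsto(x^{k+1}+\alpha_kS(x))/(1-\mu\alpha_k)$, so a run can be continued backwards to $k=0$.

Write $x^k=\alpha_k(y^k,w^k)\in\mathbb R^m\times\mathbb R^N$, where $m+N=n$. If $v^k$ is the $\mathbb R^N$-component of $s^k$, then
$$w^{k+1}=\frac{\alpha_k}{\alpha_{k+1}}\big((1-\mu\alpha_k)w^k-v^k\big).\tag{3.2}$$

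Our runs consist of pairs of nearly opposite steps, a mechanism also used in [6]. Let $k$ be large and $y^k=0$. Suppose that $(-u,v^k)\in S(0,w^k)$ for all $u\in[0,4]^m$. Then $w^{k+1}$ does not depend on the choice of $u$. Put $\lambda=(1-\mu\alpha_{k+1})^{-1}\in[1,2]$, and suppose that some $a\in[0,2]^m$ and $v$ satisfy
$$(a,v)\in S(\lambda a,w^{k+1}).\tag{3.3}$$
The choice $u=\lambda a\,\alpha_{k+1}/\alpha_k$ gives $y^{k+1}=\lambda a$. The choice $s^{k+1}=(a,v)$ then gives $y^{k+2}=0$. We call these two steps a *bounce*.

We begin with the plane.

**Theorem 3.1.** *For every summable sequence $\eta_j>0$, there are a problem (3.1) in $\mathbb R^2$ and a run with $\|x^k\|^2\gtrsim\eta_j\alpha_k$ for all large $j$ and all $k\in[2^j,2^{j+1})$.*

*Proof.* Replace $\eta_j$ by a constant multiple of $\sum_{i\ge j}2^{-\theta(i-j)}\eta_i$. We may then assume that $\sum\eta_j\le1$ and that $\gamma_j=(2^{-\theta j}\eta_j)^{1/2}$ decreases to $0$. Put $a_j=1+\sum_{i\ge j}\eta_i$, $a_\infty=1$ and $\gamma_\infty=0$. Let $K$ be the convex hull of $(-4,0)$ and the points $(a_j,-\gamma_j)$, $j\le\infty$.

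For $w\ge0$ and $u\in[0,4]$, we have $(-u,0)\in S(0,w)$. Let $i\le\infty$ maximize $\lambda a_i^2/2-\gamma_iw$. Since $a_ia_j\le(a_i^2+a_j^2)/2$, we have $(a_i,-\gamma_i)\in S(\lambda a_i,w)$. We can therefore bounce forever, starting from $(y,w)=(0,1)$.

If $w<\eta_j/\gamma_j$, then $i\le j$, because $\lambda(a_j^2-a_l^2)/2\ge\eta_j>\gamma_jw$ for every $l>j$.

Now fix $k\in[2^j,2^{j+1})$. Either $w^u\ge\eta_j/\gamma_j$ for some $u\in I_k$, or every second step in $I_k$ has $-v^u\ge\gamma_j$. We have $|I_k|\gamma_j\asymp\eta_j/\gamma_j$ and $\prod_{u\in I_k}(1-\mu\alpha_u)\gtrsim1$. In both cases, (3.2) gives
$$w^k\gtrsim\eta_j/\gamma_j\asymp\sqrt{\eta_j/\alpha_k}.\qquad\square$$

For $n\ge3$, choose $m\ge2$ and $N=n-m\ge1$ with $N(m-1)=\lfloor(n-1)^2/4\rfloor$. The coordinates of $w$ will act like the digits of a counter. At stage $t$, each digit runs through about $t^{m-1}$ directions in $\mathbb R^m$ before the preceding digit advances. This produces the term $N(m-1)$ in $q_n$.

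Fix $0<\tau<1/4$, and put
$$\nu=m-1-2\tau,\qquad p_l=2-\tau+l\nu\quad(0\le l\le N),\qquad\beta=\frac1{50N}.$$
Choose unit vectors $\xi_{l,i}\in\mathbb R^m_+$, for $1\le l\le N$ and $i\ge1$, such that
$$\|\xi_{l,i}-\xi_{l',i'}\|\ge c\ \ (l\ne l'),\qquad\|\xi_{l,i}-\xi_{l,i'}\|\ge c|i-i'|^{-1/(m-1)}\ \ (i\ne i').\tag{3.4}$$
To obtain them, recall that there is $\zeta\in\mathbb R^{m-1}$ with $\operatorname{dist}(i\zeta,\mathbb Z^{m-1})\ge ci^{-1/(m-1)}$ for all $i\ge1$ [13, Chapter II]. Send the fractional parts of $i\zeta$, by $N$ bi-Lipschitz maps, into disjoint compact parts of the positive unit sphere.

Let $\mathbf e_1,\dots,\mathbf e_N$ be the coordinate vectors of $\mathbb R^N$. For $s\ge1$ and $1\le l\le N$, define $E_0(s)=0$ and
$$E_l(s)=s^{-2}\exp(-s^{p_l})\,\mathbf e_l,\qquad v_l(s)=\beta^l\big(5E_{l-1}(s)-E_l(s)\big),$$
$$v_0(s)=6\sum_{r=1}^{N-1}\beta^{r+1}E_r(s)-E_N(s),\qquad v_0(\infty)=0.$$
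Let $K$ be the closed convex hull of the following generators:

- *type $0$:* $(-u,v_0(s))$, where $u\in[0,4]^m$ and $1\le s\le\infty$;
- *type $l\ge1$:* $(a_{l,i},v_l(s))$, where $s=i^{1/p_l}$, $a_{1,i}=(1+s^{-\tau})\xi_{1,i}$, and $a_{l,i}=\xi_{l,i}$ for $l\ge2$.

Call $w\in\mathbb R^N$ *$t$-regular* if $w_N=\exp(t^{p_N})$ and $\omega_r:=w_r\exp(-t^{p_r})\in[1/2,2]$ for all $r$. For $v\in\mathbb R^N$, put $\hat v_r=t^2\exp(t^{p_r})\langle v,\mathbf e_r\rangle$. The terms $o(1)$ below are uniform as $t\to\infty$.

**Lemma 3.1.** *Let $t$ be large, let $w$ be $t$-regular, and let $\lambda\in[1,2]$.*

(i) *There is $v$ such that $(-u,v)\in S(0,w)$ for all $u\in[0,4]^m$, with $\hat v_r=6\beta^{r+1}+o(1)$ for $r<N$ and $-o(1)\le\hat v_N\le0$.*

(ii) *For each $1\le l\le N$, there is $(a,v)\in S(\lambda a,w)$ with $a\in[0,2]^m$ and $-\beta^l\le\hat v_l\le-\beta^l/3$. If $l\ge2$, then $\hat v_{l-1}=5\beta^l+o(1)$. All other coordinates of $v$ vanish.*

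*Proof.* Put $\Delta_r(s)=t^{p_r}-s^{p_r}$. Then
$$\langle E_r(s),w\rangle=s^{-2}\omega_re^{\Delta_r(s)},\qquad|\Delta_r(s)|\le t^{-\nu}|\Delta_l(s)|\quad(r<l).$$
Call a generator of type $l$ *expired* if $\Delta_l(s)\ge3\log t$, using $\Delta_N$ for type $0$. In an expired generator the negative term dominates, and $\langle v,w\rangle\le-ct$. Since $K$ is bounded and contains $0$, these generators can be ignored. For every other generator,
$$s\ge(1-o(1))t,\qquad t^2\langle E_r(s),w\rangle\le\omega_r+o(1),\tag{3.5}$$
where the second bound holds for each $E_r$ occurring with a positive coefficient.

(i) If $N=1$, take $v=0$. If $N\ge2$, the parameter $s$ with $\Delta_N(s)=-\log t$ gives
$$t^2\langle v_0(s),w\rangle=6\sum_{r<N}\beta^{r+1}\omega_r+o(1).$$
By (3.5), this exceeds the corresponding value of every generator of positive type. So the maximum over $K$ is attained at type $0$, for all $u$ at once. Comparing the displayed value with (3.5), we see that a maximizing $s$ satisfies $t^2\langle E_r(s),w\rangle=\omega_r+o(1)$ for $r<N$, and $t^2\langle E_N(s),w\rangle=o(1)$. This proves (i).

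(ii) Let $(a,v)$ be the generator of type $l$ with $i=\lceil t^{p_l}\rceil$. Since $-1<\Delta_l(s)\le0$, the assertions on $\hat v$ hold, and $\langle v,w\rangle=O(t^{-2})$. For every other unexpired generator $(a',v')$, we must show that
$$\lambda\langle a-a',a\rangle+\langle v-v',w\rangle\ge0.\tag{3.6}$$
By (3.5), this holds whenever $t^2\langle a-a',a\rangle\to\infty$.

For type $0$, we have $\langle a-a',a\rangle\ge1$. For positive types, with directions $\xi$ and $\xi'$,
$$\langle a-a',a\rangle=\|a\|(\|a\|-\|a'\|)+\tfrac12\|a\|\|a'\|\|\xi-\xi'\|^2.$$
If the types differ, this is at least a positive constant, by (3.4) and (3.5). There remain the generators of type $l$, with index $i'\ne i$ and parameter $s'$.

Suppose first that $|i'-i|\le t^{m-1-\tau}$. This includes all unexpired $i'<i$, for which $i-i'=O(\log t)$. By (3.4), $t^2\|\xi-\xi'\|^2\to\infty$. The difference $\|a'\|-\|a\|$ can be positive only if $l=1$ and $i'<i$. It is then $O(t^{-p_1}\log t)=o(t^{-2})$, since $p_1=m+1-3\tau>2$. Thus (3.6) holds.

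Suppose next that $i'>i+t^{m-1-\tau}$. Then $s'/s\ge1+ct^{\tau-p_{l-1}}$. If $l=1$, this gives
$$\|a\|-\|a'\|=s^{-\tau}-s'^{-\tau}\gtrsim t^{-p_0}=t^{\tau-2},$$
which suffices. If $l\ge2$, it gives $\Delta_{l-1}(s')\le-ct^\tau$, so $t^2\langle v',w\rangle\le o(1)$. In this case $\langle a-a',a\rangle\ge0$, and
$$t^2\langle v,w\rangle\ge\beta^l(5\omega_{l-1}-\omega_l)-o(1)\ge\beta^l/2-o(1).$$
Again (3.6) holds. $\square$

**Theorem 3.2.** *Let $n\ge2$ and $0<q<q_n$. There are a problem (3.1) in $\mathbb R^n$ and a run of Algorithm 2.1 satisfying (1.2).*

*Proof.* For $n=2$, apply Theorem 3.1 with $\eta_j=j^{-2/q'}$, where $q<q'<2$. For $n\ge3$, use the set $K$ above, with $\tau$ so small that
$$p_N=q_n-(2N+1)\tau>q.$$

Choose a large $t_0$ and then a large $k_0$. Start at $k_0$ with $y=0$, $t=2t_0$ and all $\omega_r=1$. At later steps, $t$ is defined by $w_N=\exp(t^{p_N})$.

Proceed in rounds of $N$ pairs of steps. The $l$th pair is a bounce with the generator of Lemma 3.1(ii) if $l=N$, or if $\omega_l<1$ at the start of the round. Otherwise, both steps use Lemma 3.1(i) with $u=0$. We show by induction that $w$ stays $t$-regular with $t\ge t_0$, so that these choices are always available. The constants below are independent of $t_0$ and $k_0$.

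As long as this holds, $-1\le\hat v_N\le0$ at every step. So the last coordinate $x_n^k=\alpha_kw_N^k$ satisfies
$$(x_n^{k+1})^2\le(1-\mu\alpha_k)^2(x_n^k)^2+\alpha_k^2.$$
For large $k_0$, we have $(x_n^{k_0})^2\le\alpha_{k_0}$. The first argument in Proposition 2.1 then gives
$$\alpha_k(w_N^k)^2\lesssim1.\tag{3.7}$$
By (3.2) and (3.7), one step changes $\log w_N$, and hence each $t^{p_r}$, by $O(w_N^{-2})$. For $r<N$, it therefore changes $\omega_r$ by
$$-t^{-2}\exp(-2t^{p_r})\big(\hat v_r+o(1)\big).$$
The prefactor is $o(1)$, and it varies by a factor $1+o(1)$ during a round.

If $\omega_r\ge1$ at the start of a round, then $\hat v_r\ge0$ at all its steps, and $\hat v_r\ge5\beta^{r+1}$ at the first one. So $\omega_r$ decreases over the round. If $\omega_r<1$, the sum of $\hat v_r$ over the round is at most
$$-\beta^r/3+14N\beta^{r+1}<0,$$
so $\omega_r$ increases. Thus $\omega_r$ remains close to $1$ when $t_0$ is large.

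Every round contains a step with $\hat v_N\le-\beta^N/3$. For a round starting at $k$, we obtain
$$(w_N^{k+2N})^2\ge(1-\Gamma\alpha_k)(w_N^k)^2+ct^{-2}.\tag{3.8}$$
For large $k_0$, this shows that $t$ increases over every round starting with $t\le3t_0$. A step changes $t$ by $o(1)$, so $t$ never falls below $t_0$. This completes the induction.

By (3.7), $t^{p_N}=\log w_N\lesssim\log k$. Iterating (3.8) over the $\asymp1/\alpha_k$ complete rounds in $I_k$ gives
$$(w_N^k)^2\gtrsim\alpha_k^{-1}(\log k)^{-2/p_N}.$$
Since $\|x^k\|\ge\alpha_kw_N^k$ and $p_N>q$, we obtain (1.2). $\square$

**Remark 3.1.** The exceptional iterations in Theorem 2.1 are necessary for $n\ge2$. Given any positive sequence $\rho_k\to0$, choose a summable sequence with $\eta_j\ge\rho_{2^j}$ for infinitely many $j$. Theorem 3.1 then gives a planar problem with $\|x^k-x^*\|\ge\rho_k\sqrt{\alpha_k}$ infinitely often, and this problem embeds in $\mathbb R^n$.

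**Remark 3.2.** All these examples have $L_2=\mu/2<\mu$, and the runs are unchanged if $C$ is replaced by a large ball. For $\theta<1$, the product bound of [1, Theorem 2.1(ii)] decays faster than every power of $k$, which is incompatible with (1.2). So the localization in [1, Remark 2.1] does not remove the need for Lipschitz continuity in that error bound.
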